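# When does one scalar estimate suffice in adaptive backstepping of reaction–diffusion PDEs? A lemniscate criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backstepping for a reaction–diffusion PDE with an unknown coefficient $\lambda(x)$ estimates a function and recomputes, or learns, a kernel for each estimate. We ask whether it is enough to overestimate $\lambda$ by a constant, for which the kernel is an explicit Bessel function. The answer depends on the right lobe $\Omega$ of Bernoulli's lemniscate. If $\lambda$ has a bounded holomorphic extension to $\Omega$, all sufficiently large constants are stabilizing. If it has no holomorphic extension to $\Omega$, there are arbitrarily large destabilizing constants. In the first case, the scalar Lyapunov update law designed for constant coefficients achieves global regulation, for every adaptation gain and without projection or a known bound on $\lambda$. For each fixed adaptation gain, this law also regulates a residual set of $C^1$ coefficients. On a dense set of coefficients, however, all large constants are destabilizing, and the estimate diverges for generic initial data with a large initial estimate.

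## 1. Introduction

Bhan, Shi and Krstic [1] use a neural operator to supply the gain kernel in adaptive control of a reaction–diffusion PDE. The operator is useful because the estimate of $\lambda(x)$ is a function, and each new estimate requires the solution of a kernel PDE. Their update law has a notable feature: before projection, its spatial mean is never negative. The estimate is pushed upward on average, whatever the plant. This suggests keeping only the mean, which makes the kernel explicit, and raises the question studied here. *Is it safe to overestimate a spatially varying coefficient by a constant?*

For constant $\lambda$ it is, since overestimation only adds damping to the target system. For general $\lambda$, we show that the answer depends on analytic continuation to

$$\Omega=\{z\in\mathbb C:\ \operatorname{Re}z>0,\ |2z^2-1|<1\}.$$

A bounded continuation is sufficient for all large constants to stabilize, and a continuation is necessary (Theorem 2). Under the sufficient condition, a one-parameter adaptive controller achieves global regulation (Theorem 3). This covers the whole Chebyshev family simulated in [1]. Yet adding an arbitrarily small smooth bump to any of those coefficients makes every large constant destabilizing.

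*Adaptive backstepping for parabolic PDEs.* The Bessel kernel is due to Smyshlyaev and Krstic [2]. Up to the type of boundary actuation, our adaptive controller is the one introduced in [3] for an unknown constant coefficient and a restricted adaptation gain. The controller is therefore not new; our contribution concerns the plants on which it works. Constant coefficients are also treated by least-squares identification in [4]. For spatially varying coefficients, the Lyapunov designs in [5, Ch. 11] and [1] use a functional estimate, a known bound, projection and a small adaptation gain. Recent adaptive designs for other plants also obtain their kernels from neural operators [6, 7].

*Related techniques.* Raising one parameter until the loop is stable is the principle of universal adaptive stabilization [8, 9]. The difficulty here is to decide whether the Bessel gains eventually stabilize. Treating the mismatch as a bounded disturbance does not settle this, because boundary feedback cannot make the disturbance gain arbitrarily small [10]. Complex analyticity of $\lambda$ appears in the power series method [11] as a condition for convergence of a kernel expansion. Here it is necessary for a stability property.

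Our proofs use progressive paths and Laplace's method [12], together with the idea, familiar from Bernstein's theorem and the FBI transform [13], of deducing analyticity from rates of approximation. The use of invariant manifolds to study limits of adaptive estimates goes back to [14].

*Paper organization.* Section 2 presents the controller, and Section 3 studies its characteristic function. Section 4 treats frozen estimates, and Section 5 treats the adaptive loop. Section 6 gives examples.

*Notation.* We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $[0,1]$. Square roots are principal. Given a gain parameter $c$ and a spectral parameter $s$, we always put

$$a=\sqrt c,\qquad \rho=\sqrt s,\qquad r=\sqrt{s+c}.$$

For $0\le\theta\le\pi/2$, let

$$S_\theta=\{\zeta\ne0:|\arg\zeta|<\theta\},\qquad Y(\zeta)=\sqrt{\zeta/(1+\zeta)},\qquad \Omega_\theta=Y(S_\theta).$$

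The map $Y$ is conformal from $S_{\pi/2}$ onto $\Omega$ and takes $(0,\infty)$ onto $(0,1)$. A set is *residual* if it contains a countable intersection of open dense sets. Constants $C$ may change from line to line.

## 2. Nominal controller with a constant estimate

Consider the plant

$$u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t).\tag{1}$$

**Assumption 1.** The coefficient $\lambda$ is real and belongs to $C^1[0,1]$.

Let $\mathcal H$ be the class of such coefficients whose restriction to $(0,1)$ has a bounded holomorphic extension to $\Omega$. It contains all real polynomials.

The functional design solves the kernel PDE for the current estimate $\hat\lambda(\cdot,t)$. With the resulting kernel $k$, it sets $w=u-\int_0^xk\,u\,dy$, chooses $U$ so that $w(1,t)=0$, and applies a projected version of

$$\hat\lambda_t(x)=\frac{\gamma\,u(x)}{1+\|w\|^2}\Big(w(x)-\int_x^1k(y,x)w(y)\,dy\Big).\tag{2}$$

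We recall its guarantee for comparison.

**Theorem 1** ([5]; see [1, Theorem 1]). *Suppose $\|\lambda\|_\infty\le\bar\lambda$ with $\bar\lambda$ known, and project the estimate onto $[-\bar\lambda,\bar\lambda]$. If $\gamma>0$ is small enough, then for compatible $H^2$ initial states and $C^1$ initial estimates obeying this bound, the classical closed-loop solution is bounded and $\|u(t)\|_\infty\to0$.*

For a constant estimate $c\ge0$, the kernel is [2]

$$k(x,y,c)=-cy\,\frac{I_1\big(\sqrt{c(x^2-y^2)}\big)}{\sqrt{c(x^2-y^2)}}=\partial_yI_0\big(\sqrt{c(x^2-y^2)}\big),\qquad |k|\le\tfrac c2e^{\sqrt c}.\tag{3}$$

Write $(T_cf)(x)=f(x)-\int_0^xk(x,y,c)f(y)\,dy$ and $L_cf=(T_cf)(1)$. We study the controller

$$U(t)=\int_0^1k(1,y,c(t))\,u(y,t)\,dy,\qquad \dot c=\gamma\frac{\|w\|^2}{1+\|w\|^2},\qquad w=T_cu.\tag{4}$$

Since $\langle u,T_c^*w\rangle=\|w\|^2$, this update law is exactly the spatial mean of (2). The target system is

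$$w_t=w_{xx}+B_\lambda(c)w+\dot c\,P(c)w,\qquad w(0,t)=w(1,t)=0,\tag{5}$$

where $B_\lambda(c)=T_c(\lambda-c)T_c^{-1}$ and $P(c)=(\partial_cT_c)T_c^{-1}$. Appendix B derives (5) and shows that solutions exist globally.

For frozen $c$, the closed-loop generator is $A_c=\partial_{xx}+\lambda$ on $\{f\in H^2:f(0)=0,\ L_cf=0\}$. Let $\alpha(c)=\alpha_\lambda(c)$ be the largest real part of its eigenvalues. By Appendix B, this is the exponential growth rate of $e^{tA_c}$, and it is finite and continuous in $(c,\lambda)$.

## 3. Properties of the characteristic function

Let $\phi(y,s)$ solve $\phi''=(s-\lambda)\phi$ with $\phi(0)=0$ and $\phi'(0)=1$.

**Lemma 1** (Characteristic function). *The eigenvalues of $A_c$ are the zeros of*

$$\Delta_c(s)=L_c\phi(\cdot,s)=\int_0^1I_0\big(a\sqrt{1-y^2}\big)\,\phi'(y,s)\,dy.\tag{6}$$

*For $\lambda=0$, this function is $\Delta^0_c(s)=\sinh(r)/r$.*

*Proof.* Every eigenfunction is a multiple of $\phi$, and the integral follows from (3) by integration by parts. For $\lambda=0$, the intertwining identity (B.1) shows that $v=T_c\phi$ solves $v''=(s+c)v$ with $v(0)=0$ and $v'(0)=1$. ∎

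For $c\ge1$ and $\operatorname{Re}s\ge0$, we have

$$\operatorname{Re}r\ge\max(a,\operatorname{Re}\rho),\qquad |r|\le a+|\rho|,\qquad |\Delta_c^0(s)|\ge\frac{e^{\operatorname{Re}r}}{4|r|}.\tag{7}$$

**Lemma 2** (Bounds along a progressive path). *Consider the initial value problem for $\phi$ along a path of length $\ell$ from $0$ to $y$. Suppose that, on this path, $|\lambda|\le M$ and $\operatorname{Re}(\rho z)$ is nondecreasing. With $q=\min(\ell,1/|\rho|)$ and $N=e^{M\ell q+\operatorname{Re}\rho y}$,*

$$|\phi(y)|\le qN,\qquad \Big|\phi(y)-\frac{\sinh\rho y}{\rho}\Big|\le M\ell q^2N,\qquad|\phi'(y)-\cosh\rho y|\le M\ell qN.$$

*Proof.* Variation of constants gives

$$\phi(y)=\frac{\sinh\rho y}{\rho}-\int_0^y\frac{\sinh\rho(y-z)}{\rho}\lambda(z)\phi(z)\,dz.\tag{8}$$

For $\operatorname{Re}\xi\ge0$, we have $|\sinh\xi|\le\min(|\xi|,1)e^{\operatorname{Re}\xi}$ and $|\cosh\xi|\le e^{\operatorname{Re}\xi}$. Gronwall's inequality for $|\phi|e^{-\operatorname{Re}\rho z}$ gives the first bound. Inserting it in (8) and in the derivative of (8) gives the other two. ∎

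**Lemma 3** (Estimate for holomorphic coefficients). *Let $0<\theta\le\pi/2$, and suppose that $\lambda$ extends holomorphically to $\Omega_\theta$ with $|\lambda|\le M$, where $M\ge1$. For $c\ge M^8$ and $s\in S_\theta$,*

$$|\Delta_c(s)-\Delta_c^0(s)|+|\partial_c\Delta_c(s)-\partial_c\Delta_c^0(s)|\le CMc^{-1/8}|\Delta_c^0(s)|,\tag{9}$$

*where $C$ is an absolute constant.*

*Proof.* By conjugation, assume $\vartheta=\arg s\ge0$. We move the integral (6) to the path

$$y(\tau)=Y(\tau^2e^{i\vartheta}),\qquad 0<\tau<\infty.$$

To justify this, note that $\phi$ continues holomorphically to the simply connected domain $\Omega_\theta$. The arcs $\{Y(\tau^2e^{i\psi}):0\le\psi\le\vartheta\}$ join the new path to $(0,1)$ and have length $O(\tau(1+\tau)^{-3})$. Gronwall's inequality on these arcs shows that $(\phi,\phi')$ is bounded between the two paths and tends to $(0,1)$ at the origin. The Bessel factor is entire in $y$, so Cauchy's theorem applies.

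Put $p=1+\tau^2e^{i\vartheta}$, so that $(1+\tau^2)/\sqrt2\le|p|\le1+\tau^2$. Then

$$1-y^2=1/p,\qquad y'=e^{i\vartheta/2}p^{-3/2}.$$

The arclength up to $y(\tau)$ satisfies $\ell\le C\bar\tau$, where $\bar\tau=\min(\tau,1)$. Define $\Phi=ap^{-1/2}+\rho y$ and $\tau_*=|\rho|/a$. Direct calculation gives

$$(\rho y)'=|\rho|e^{i\vartheta}p^{-3/2},\qquad \Phi'=a(\tau_*-\tau)e^{i\vartheta}p^{-3/2},\qquad\Phi(\tau_*)=r.\tag{10}$$

Let $\chi=\arg p\in[0,\vartheta]$. The angle $\vartheta-3\chi/2$ lies in $[-\pi/4,\vartheta-\chi]$, and

$$\cos(\vartheta-\chi)=\frac{\cos\vartheta+\tau^2}{|p|}\ge\frac{\tau^2}{1+\tau^2}.$$

Therefore

$$\operatorname{Re}\big(e^{i\vartheta}p^{-3/2}\big)\ge2^{-1/2}\tau^2(1+\tau^2)^{-5/2}.\tag{11}$$

By (10) and (11), Lemma 2 applies on the path, and $\operatorname{Re}\Phi\le\operatorname{Re}r$ along it.

We now use the standard bound $|I_0(\xi)|+|I_1(\xi)|\le C|\xi|^{-1/2}e^{\operatorname{Re}\xi}$ for $\operatorname{Re}\xi\ge0$, and the identity $\partial_cI_0(ap^{-1/2})=p^{-1/2}I_1(ap^{-1/2})/(2a)$. By Lemma 2 and (7), the left side of (9) divided by $|\Delta_c^0|$ is at most

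$$Ca^{-1/2}(a+|\rho|)\int_0^\infty M\ell q\,e^{M\ell q}\,e^{\operatorname{Re}(\Phi-r)}\frac{d\tau}{(1+\tau)^{5/2}}.\tag{12}$$

Recall that $M\le a^{1/4}$. If $|\rho|\ge a^{3/4}$, then $M\ell q\le CM/|\rho|\le C$. Hence (12) is at most $CMa^{-1/2}(1+a/|\rho|)\le CMa^{-1/4}$.

If $|\rho|<a^{3/4}$, then $\tau_*<a^{-1/4}$, and

$$\operatorname{Re}(\Phi-r)\le C-\kappa a\bar\tau^4$$

for an absolute $\kappa>0$. This is immediate for $\tau\le2a^{-1/4}$. For $2a^{-1/4}<\tau\le1$, it follows by integrating (10) over $[3\tau/4,\tau]$ and using (11). For $\tau>1$, it follows by monotonicity. Moreover,

$$M\ell q\le CM\bar\tau^2\le Ca^{1/2}\bar\tau^2\le C+\kappa a\bar\tau^4/2.$$

Thus (12) is at most

$$CMa^{1/2}\int_0^\infty\bar\tau^2e^{-\kappa a\bar\tau^4/2}(1+\tau)^{-5/2}\,d\tau\le CMa^{-1/4}.\qquad∎$$

For the converse, we recover $\lambda$ from $\Delta_c$. Define

$$Q_c(\zeta)=\frac{\Delta_c(c\zeta)}{\Delta_c^0(c\zeta)},\qquad E(y,s)=\frac{\phi'(y,s)}{\cosh\rho y}.$$

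**Lemma 4** (Expansion on the positive axis). *The following hold as $c\to\infty$.*

*(i) Locally uniformly for $\zeta>0$,*

$$a\log Q_c(\zeta)=-\frac1{2\sqrt\zeta}\int_0^{Y(\zeta)}\lambda\,dy+O(a^{-1/3}).\tag{13}$$

*(ii) Suppose that $\lambda$ is real analytic on an open interval $J\subset(0,1)$, and fix $x_0\in J$. There are functions $f_j$ such that, for every $N$ and locally uniformly on $Y^{-1}(J)$,*

$$F_c(\zeta):=a\log\frac{Q_c(\zeta)}{E(x_0,c\zeta)}=\sum_{j=0}^{N-1}f_j(\zeta)a^{-j}+O(a^{-N}),\tag{14}$$

*with $f_0(\zeta)=-\frac1{2\sqrt\zeta}\int_{x_0}^{Y(\zeta)}\lambda\,dy$. If $\lambda|_J$ extends holomorphically to a simply connected domain $D$ with $J\subset D\subset\Omega$, then every $f_j$ extends holomorphically to $Y^{-1}(D)$.*

*Proof.* Let $s=c\zeta$ and $y_*=Y(\zeta)=\rho/r$. By Lemma 1,

$$Q_c=\int_0^1E\,d\mu,\qquad d\mu=\frac{I_0(a\sqrt{1-y^2})\cosh\rho y}{\Delta_c^0}\,dy,$$

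and $\mu$ is a probability measure. The function $a\sqrt{1-y^2}+\rho y$ has maximum $r$ at $y_*$ and second derivative at most $-a$. So the density of $\mu$ is at most $4re^{-a(y-y_*)^2/2}$, and

$$\mu\{|y-y_*|>a^{-1/3}\}=O(a^{-n})\quad\text{for every }n.\tag{15}$$

In the derivative of (8), insert $\phi(z)=\rho^{-1}\sinh\rho z+O(\rho^{-2}e^{\rho z})$ and use

$$2\cosh\rho(y-z)\sinh\rho z=\sinh\rho y+\sinh\rho(2z-y).$$

Since $y(1-\tanh\rho y)=O(1/\rho)$, this gives, uniformly on $[0,1]$,

$$E(y,s)=1-\frac1{2\rho}\int_0^y\lambda\,dz+O(\rho^{-2}).\tag{16}$$

Part (i) follows from (15) and (16).

For (ii), put $m=\phi'/\phi$. Then $m'+m^2=\rho^2-\lambda$, and Lemma 2 gives $m=\rho+O(1)$ locally on $J$. Define

$$m_1=-\frac\lambda2,\qquad m_{j+1}=-\frac12\Big(m_j'+\sum_{i=1}^{j-1}m_im_{j-i}\Big),\qquad m^{(N)}=\rho+\sum_{j=1}^Nm_j\rho^{-j}.$$

The difference $d=m-m^{(N)}$ satisfies $d'+(m+m^{(N)})d=O(\rho^{-N})$, and $m+m^{(N)}\ge\rho$ for large $\rho$. Integrating from a point of $J$ to the left of a given compact subinterval gives $d=O(\rho^{-N-1})$ on that subinterval. Hence

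$$\frac{E(y,s)}{E(x_0,s)}=\frac{m(y)\cosh\rho x_0}{m(x_0)\cosh\rho y}\exp\int_{x_0}^ym=1+\sum_{j=1}^Ne_j(y)\rho^{-j}+O(\rho^{-N-1}).\tag{17}$$

Here $e_1=-\frac12\int_{x_0}^y\lambda$, and each $e_j$ is a polynomial in the $m_i$ and their primitives. In particular, $e_j$ extends to $D$ whenever $\lambda|_J$ does.

Next, differentiate the identity $\int_0^1I_0(a\sqrt{1-y^2})\cosh\rho y\,dy=\sinh(r)/r$ with respect to $\rho$, at fixed $a$. Up to errors exponentially small in $a$,

$$\int y^n\,d\mu=re^{-r}\,\partial_\rho^n(e^r/r).$$

Since $\partial_\rho r=y_*$ and $\partial_\rho y_*=(1-y_*^2)/r$, the right side is a polynomial in $y_*$ and $1/r$. The same holds for the moments of $y-y_*$. Those of positive order tend to zero by (15), so their polynomials are divisible by $1/r$.

Replace each $e_j$ in (17) by its Taylor polynomial of degree $3N+3$ at $y_*$, and integrate against $\mu$. By (15), the total error is $O(a^{-N-1})$. Since $\rho=a\sqrt\zeta$ and $r=a\sqrt{1+\zeta}$, we obtain an expansion

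$$Q_c/E(x_0,c\zeta)=1+f_0a^{-1}+\cdots$$

whose coefficients are polynomials in $\zeta^{-1/2}$, $(1+\zeta)^{-1/2}$, $Y(\zeta)$ and the derivatives $e_j^{(n)}(Y(\zeta))$. Taking logarithms proves (ii). ∎

**Lemma 5** (Absence of zeros forces continuation). *Let $0<\theta\le\pi/2$, and let $\mathcal C\subset[1,\infty)$ be unbounded. Suppose that each compact subset of $S_\theta$ contains no zero of $Q_c$ for all sufficiently large $c\in\mathcal C$.*

*(i) If $\mathcal C=[1,\infty)$, then $\lambda$ extends holomorphically to $\Omega_\theta$.*

*(ii) If $\theta=\pi/2$ and $\lambda$ agrees on some open subinterval with a function $\lambda_0$ meromorphic in $\Omega$, then $\lambda_0$ has no poles in $\Omega$ and $\lambda=\lambda_0$ on $(0,1)$.*

*Proof.* Lemma 2 on $[0,1]$ gives $|\Delta_c(s)|\le Ce^{a+|\rho|}$. By (7), $\log|Q_c|\le Ca$ on compact subsets of $S_\theta$. On each relatively compact annular subsector, and for large $c\in\mathcal C$, take the holomorphic logarithm of $Q_c$ that is real on the positive axis. By (13), $\log Q_c(1)\to0$. The Borel–Carathéodory inequality therefore gives $\log Q_c=O(a)$ locally uniformly. Lemma 2 also gives $E(x_0,c\zeta)=1+O(1/a)$ locally uniformly. Thus

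$$|a\log Q_c|+|F_c|=O(a^2)\quad\text{locally uniformly in }S_\theta,\quad c\in\mathcal C.\tag{18}$$

*(i)* Let $I\subset(0,\infty)$ be a compact interval, and put $g_n=2^n\log Q_{4^n}$. By (13) and (18), the difference $g_{n+1}-g_n$ is $O(2^{-n/3})$ on $I$ and $O(4^n)$ on a fixed complex neighborhood of $I$. Apply the two-constants inequality of Appendix A. On the neighborhood of $I$ where $\omega>7/8$, these differences decay geometrically, since $-\omega/3+2(1-\omega)<-1/24$. Hence $g_n$ converges to a holomorphic function there. By (13), $\lambda$ is real analytic on $(0,1)$.

We may now use (14) with $J=(0,1)$ and accelerate the convergence by Richardson extrapolation. For given $N$, solve the Vandermonde system

$$\sum_{i=0}^{N-1}\beta_i2^{-ij}=\delta_{j0},\qquad 0\le j<N,$$

and put $h_n=\sum_i\beta_iF_{4^{n+i}}$. Then $h_n=f_0+O(2^{-Nn})$ locally on $(0,\infty)$, while $h_n=O(4^n)$ locally in $S_\theta$.

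Let $K\subset S_\theta$ be a compact annular subsector. Appendix A provides $\omega_0>0$, independent of $N$, such that

$$\sup_K|h_{n+1}-h_n|\le C_N\,2^{(2-N\omega_0)n}.$$

Choosing $N>2/\omega_0$ shows that $f_0$ extends holomorphically to the interior of $K$. Such sets exhaust $S_\theta$. Since $\int_{x_0}^{Y(\zeta)}\lambda=-2\sqrt\zeta f_0(\zeta)$, the coefficient extends to $\Omega_\theta$.

*(ii)* Take $x_0$ in the given subinterval. Any point of $\Omega$ that is not a pole lies, together with $x_0$, in a simply connected pole-free domain $D\subset\Omega$. Choose a small interval $J\subset D$ around $x_0$.

The function $F_c-\sum_{j<N}f_ja^{-j}$ is $O(a^{-N})$ on a real segment and $O(a^2)$ locally in $Y^{-1}(D)$. Since $N$ is arbitrary, Appendix A gives $F_c\to f_0$ locally uniformly in $Y^{-1}(D)$, along $\mathcal C$. Consequently, the functions

$$-2\frac{d}{dz}\Big[\sqrt{Y^{-1}(z)}\,F_c(Y^{-1}(z))\Big]$$

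converge to $\lambda_0$ locally uniformly away from its poles. They are eventually holomorphic near every compact subset of $\Omega$. The maximum principle on a small disk therefore excludes poles.

We can now take $D=\Omega$, so that $-2\sqrt\zeta F_c(\zeta)\to\int_{x_0}^{Y(\zeta)}\lambda_0$ for all $\zeta>0$. By (13) and (16), the limit also equals $\int_{x_0}^{Y(\zeta)}\lambda$. Hence $\lambda=\lambda_0$ on $(0,1)$. ∎

## 4. Overestimation of the reaction coefficient

**Theorem 2** (Lemniscate criterion). *There is an absolute constant $C_0$ such that the following hold under Assumption 1.*

*(a) If $\lambda\in\mathcal H$ with $|\lambda|\le M$ on $\Omega$, then for every $\beta\ge0$,*

$$\alpha(c)<-\beta\qquad\text{for all }c\ge C_0(1+M+\beta)^8.$$

*(b) If $\lambda$ has no holomorphic extension to $\Omega$, then $\limsup_{c\to\infty}\alpha(c)/c>0$.*

*(c) If $\lambda$ has no holomorphic extension to $\Omega$, but agrees on some open subinterval with a function meromorphic in $\Omega$, then $\liminf_{c\to\infty}\alpha(c)/c>0$.*

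*Proof.* The characteristic function of $\lambda+\beta$ is $\Delta_c(s-\beta)$. Apply Lemma 3 to this coefficient with $\theta=\pi/2$, and note that

$$\Big|\frac{\partial_c\Delta_c^0}{\Delta_c^0}\Big|=\frac{|\coth r-1/r|}{2|r|}\le\frac2a.$$

For $C_0$ large enough, we obtain

$$|\Delta_c(s-\beta)|\ge\tfrac12|\Delta_c^0(s)|,\qquad|\partial_c\Delta_c(s-\beta)|\le|\Delta_c(s-\beta)|\tag{19}$$

for $\operatorname{Re}s>0$, and by continuity for $\operatorname{Re}s\ge0$. The first inequality proves (a).

If the conclusion of (b) fails, the hypothesis of Lemma 5 holds with $\theta=\pi/2$ and $\mathcal C=[1,\infty)$. If the conclusion of (c) fails, it holds with some unbounded $\mathcal C$. In either case, Lemma 5 extends $\lambda$ holomorphically to $\Omega$, a contradiction. ∎

Theorem 2 leaves open the borderline case of an unbounded holomorphic extension. For analytic coefficients, the following formula has no such gap.

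**Corollary 1** (Asymptotic angle of the spectrum). *Let $\lambda$ be real analytic on $[0,1]$. Let $\theta^*$ be the largest $\theta\le\pi/2$ for which $\lambda$ extends holomorphically to $\Omega_\theta$. Let $\theta(c)$ be the largest $\theta\le\pi/2$ for which $S_\theta$ contains no eigenvalue of $A_c$. Then*

$$\liminf_{c\to\infty}\theta(c)=\theta^*.$$

*Proof.* Lemma 5(i) gives "$\le$". For $0<\theta<\theta^*$, the closure of $\Omega_\theta$ lies in $\Omega_{\theta^*}\cup\{0,1\}$. Since $\lambda$ is analytic at both endpoints, it is bounded on $\Omega_\theta$. Lemma 3 then gives $\theta(c)\ge\theta$ for large $c$. ∎

## 5. Stability under the scalar update law

We say that (4) *regulates* $\lambda$ if, for every $u(\cdot,0)\in L^2(0,1)$ and every $c(0)\ge0$, the estimate $c(t)$ has a finite limit, $\|u(t)\|$ is bounded, and $\|u(t)\|_\infty\to0$. Our main result is the following.

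**Theorem 3.** *Fix any $\gamma>0$.*

*(a) The controller (4) regulates every $\lambda\in\mathcal H$.*

*(b) The coefficients that it regulates form a residual subset of $C^1[0,1]$.*

*(c) Suppose that $\alpha(c)>0$ for all $c\ge c_1$, for some $c_1\ge0$, as is the case in Theorem 2(c). Then $c(t)\to\infty$ for a residual set of initial data $(u(\cdot,0),c(0))$ in $L^2(0,1)\times(c_1,\infty)$.*

The proof rests on two lemmas.

**Lemma 6** (A bounded estimate implies regulation). *If $c(t)$ is bounded along a solution, then it converges, $\|u(t)\|$ is bounded, and $\|u(t)\|_\infty\to0$.*

*Proof.* The estimate is nondecreasing, so it converges. From (5) and (4),

$$\frac d{dt}\|w\|^2\le C\|w\|^2,\qquad\frac d{dt}\ln(1+\|w\|^2)\le\frac C\gamma\dot c,\tag{20}$$

where $C$ depends only on $\gamma$ and on bounds for $c$ and $\|\lambda\|_\infty$. The second inequality bounds $\|w\|$. Hence $\|w\|^2$ is at most a multiple of $\dot c$ and is integrable. The first inequality then gives

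$$\|w(t)\|^2\le e^C\int_{t-1}^t\|w\|^2\to0.$$

Parabolic smoothing in (5) gives $\|w(t)\|_{H^1}\le C\|w(t-1)\|$. Finally, $T_c^{-1}$ is uniformly bounded on $L^2$ and on $C[0,1]$ for bounded $c$. ∎

Frozen stability alone does not bound the estimate, because we have no bound on the overshoot that is uniform in $c$. We avoid the overshoot by estimating the boundary residuals of all the controllers at once.

**Lemma 7** (Decay under a moving gain). *Let $\lambda\in\mathcal H$ with $|\lambda|\le M$ on $\Omega$. Put $\beta=1+2\gamma$ and $c_*=C_0(1+M+\beta)^8$. For each $c_0\ge c_*$, there is $K$ such that every solution with $c(0)=c_0$ satisfies*

$$\int_0^\infty e^t\|w(t)\|^2dt\le K\|w(0)\|^2.$$

*Proof.* Constants here may depend on $\lambda$, $\gamma$ and $c_0$, but not on the solution. Write $u=u^0+\tilde u$, where $u^0(t)=e^{tA_{c_0}}u(0)$. By Theorem 2(a), $\|u^0(t)\|\le Ce^{-\beta t}\|u(0)\|$. The remainder $\tilde u$ solves (1) with zero initial state and a continuous boundary input. Define

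$$v(b,t)=L_b\tilde u(t)\quad(b\ge c_0),\qquad d(t)=v(c(t),t).$$

Since $L_{c(t)}u=0=L_{c_0}u^0$, we have $d=(L_{c_0}-L_{c(t)})u^0$. By (3), $|d|\le ce^{\sqrt c}\|u^0\|$. Since $c(t)\le c_0+\gamma t$ and $\beta>1+\gamma$,

$$\int_0^\infty e^{2(1+\gamma)t}d^2\,dt\le C\|u(0)\|^2.\tag{21}$$

Fix $t_1>0$. To take Laplace transforms, set the boundary input of $\tilde u$ to zero after $t_1$; this changes nothing on $[0,t_1]$. For large $\operatorname{Re}s$, the transform $\mathcal L\tilde u$ is a scalar multiple of $\phi(\cdot,s)$. Hence

$$\mathcal L[\partial_bv]=\frac{\partial_b\Delta_b}{\Delta_b}\,\mathcal L[v],\qquad \mathcal L\tilde u=\frac{\phi(\cdot,s)}{\Delta_{c_0}(s)}\,\mathcal L[v(c_0,\cdot)].\tag{22}$$

By (19), the first multiplier is holomorphic and bounded by $1$ in $\operatorname{Re}s>-\beta$. The Paley–Wiener and Plancherel theorems show that it defines a causal contraction in $L^2(e^{2\beta t}dt)$. Thus

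$$\int_0^{t_1}e^{2\beta t}(\partial_bv)^2dt\le\int_0^{t_1}e^{2\beta t}v^2dt.$$

This holds for every $t_1$. By superposition, it remains true when both integrands are multiplied by a positive nonincreasing function of $t$. Put

$$W(b,t)=e^{2(1+\gamma)t-2|b-c(t)|}.$$

Since $|\dot c|\le\gamma$, the function $We^{-2\beta t}$ is nonincreasing in $t$. Therefore

$$\int_{c_0}^\infty\!\int_0^{t_1}W(\partial_bv)^2\,dt\,db\le\int_{c_0}^\infty\!\int_0^{t_1}Wv^2\,dt\,db<\infty.\tag{23}$$

The integrals are finite because $v=O(be^{\sqrt b})$ on $[0,t_1]$.

Every real $C^1$ function $g$ satisfies

$$(e^{-2x}g^2)'+e^{-2x}g^2\le e^{-2x}(g')^2.$$

Apply this to $v(\cdot,t)$ on each side of $b=c(t)$, with $x=|b-c(t)|$, and integrate. We obtain

$$W(c_0,t)v(c_0,t)^2+\int_{c_0}^\infty Wv^2db\le2e^{2(1+\gamma)t}d(t)^2+\int_{c_0}^\infty W(\partial_bv)^2db.$$

Integrate over $[0,t_1]$ and cancel the double integrals using (23). Since $W(c_0,t)\ge e^{2t}$, letting $t_1\to\infty$ and using (21) gives

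$$\int_0^\infty e^{2t}v(c_0,t)^2dt\le C\|u(0)\|^2.$$

The second multiplier in (22) is a bounded holomorphic $L^2$-valued function in $\operatorname{Re}s>-\beta$. This follows from (7), (19) and Lemma 2 applied to $\lambda+\beta$. The same causality argument bounds $\int e^{2t}\|\tilde u\|^2dt$, and hence $\int e^{2t}\|u\|^2dt$, by $C\|u(0)\|^2$. Finally,

$$\|w(t)\|\le(1+ce^{\sqrt c})\|u(t)\|\le Ce^{t/2}\|u(t)\|,\qquad\|u(0)\|\le C\|w(0)\|.\qquad∎$$

*Proof of Theorem 3.* *(a)* If $c$ were unbounded, it would reach some $c_0\ge c_*$. Lemma 7, applied from that time, would make $\dot c\le\gamma\|w\|^2$ integrable, a contradiction. Lemma 6 completes the proof.

*(b)* Let $\mathcal G_n$ be the set of coefficients for which $c$ is bounded whenever $\|w(0)\|\le n$ and $0\le c(0)\le n$. By Lemma 6, every member of $\bigcap_n\mathcal G_n$ is regulated. Since $\mathcal H$ is dense in $C^1$, it suffices to show that each $\lambda_0\in\mathcal H$ is interior to $\mathcal G_n$.

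Let $c_0=\max(n,c_*)$, with $c_*$ taken for $\lambda_0$, and let $\|\lambda-\lambda_0\|_\infty\le1$. Only solutions that reach $c_0$ need attention. By (20), they do so with $\|w\|\le R$, where $R$ is independent of $\lambda$. Reset time to zero at that moment. By Lemma 7 and (20), the solutions for $\lambda_0$ with these data satisfy, uniformly,

$$c(t)\le\bar c:=c_0+\gamma KR^2,\qquad\|w(t)\|^2\le Ce^{-t}.\tag{24}$$

By Theorem 2(a) and compactness, the semigroups of $\partial_{xx}+B_{\lambda_0}(b)$, for $b\in[c_0,\bar c+1]$, share a bound $C_1e^{-t}$. Choose $\delta>0$ such that

$$\|B_\lambda(c)+\dot cP(c)-B_{\lambda_0}(b)\|\le\frac1{2C_1}$$

whenever $\|\lambda-\lambda_0\|_\infty$, $|c-b|$ and $\|w\|$ are at most $\delta$.

Suppose that, at some time $t_1$, we have $b=c(t_1)\le\bar c+1$ and $\|w(t_1)\|\le\eta$. As long as the three smallness conditions hold, Gronwall's inequality gives

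$$\|w(t)\|\le C_1\eta e^{-(t-t_1)/2},\qquad c(t)-b\le\gamma C_1^2\eta^2.$$

For sufficiently small $\eta$, the conditions therefore persist forever, and $c$ is bounded.

By (24), choose $t_1$ so that all the reference solutions have $\|w(t_1)\|\le\eta/2$. On $[0,t_1]$, all solutions under consideration stay in one bounded set. By Gronwall's inequality, the solutions for $\lambda$ and $\lambda_0$ differ there by $O(\|\lambda-\lambda_0\|_\infty)$, uniformly in the data. The preceding paragraph thus applies to all $\lambda$ sufficiently close to $\lambda_0$.

*(c)* We work in the coordinates $(w,c)$, which are related to $(u,c)$ by a homeomorphism. Let $\Psi$ be the time-one map. At an equilibrium $e=(0,b)$ with $b>c_1$,

$$D\Psi(e)=\operatorname{diag}\big(e^{\partial_{xx}+B_\lambda(b)},1\big).$$

Its spectrum outside the closed unit disk is finite and nonempty. Let $\Pi\ne0$ be the corresponding real spectral projection. Choose an equivalent norm with $|\xi|=\max(|\Pi\xi|,|\xi-\Pi\xi|)$ such that $D\Psi(e)$ expands the range of $\Pi$ by at least $\nu_+$ and its kernel by at most $\nu_-$, where $1<\nu_-<\nu_+$.

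On a small closed ball $V$ around $e$, the map $\Psi-D\Psi(e)$ has Lipschitz constant less than $(\nu_+-\nu_-)/2$. Let $\xi$ be the difference of two orbits that stay in $V$. If $|\Pi\xi|>|\xi-\Pi\xi|$ at some step, this inequality persists and $|\Pi\xi|$ grows geometrically, which is impossible. Thus $\xi$ lies in the proper closed cone

$$\{|\Pi\xi|\le|\xi-\Pi\xi|\}.\tag{25}$$

Consider the closed set $Z_{V,n}=\{z:\Psi^j(z)\in V\text{ for all }j\ge n\}$. If it had an interior point $z$, the range of $D\Psi^n(z)$ would lie in (25). That range is dense by Appendix B, so $Z_{V,n}$ is nowhere dense.

The interiors of countably many balls $V$ cover $\{0\}\times(c_1,\infty)$. By Lemma 6, every solution with $c(0)>c_1$ and bounded $c$ converges to a point of this half-line. Its initial datum therefore lies in one of the countably many sets $Z_{V,n}$. ∎

Parts (a) and (b) give the regulation property of Theorem 1 with one adaptive parameter and a closed-form gain. They need no known bound, no projection and no restriction on $\gamma$. They also avoid the compactness hypothesis on the trajectory of estimates in [1, Theorem 4]. In exchange, they cover a smaller class of coefficients, and part (c) shows that some restriction is unavoidable.

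We make no claim of good transients. The gain grows exponentially in $\sqrt c$, and we have not optimized the exponent $8$ in Theorem 2(a).

## 6. Examples

*The Chebyshev family.* The simulations in [1] use $\lambda(x)=25\cos(\nu\arccos x)+25$. The function $\arccos$ is bounded and holomorphic in the unit disk, which contains $\Omega$. Hence $\lambda\in\mathcal H$ for every real $\nu$, and (4) regulates all these plants without solving or learning a kernel PDE.

*A sharp width for a reaction peak.* Let

$$\lambda(x)=\frac{A}{(x-\frac12)^2+h^2},\qquad A\ne0,\quad h>0.$$

The poles $z=\frac12\pm ih$ lie in $\Omega$ exactly when $|z|^4<\operatorname{Re}z^2$, that is, when

$$h<h_*=\tfrac12\sqrt{2\sqrt3-3}\approx0.3406.$$

By Theorem 2, all large $c$ are stabilizing if $h>h_*$, and all large $c$ are destabilizing if $h<h_*$. The critical width depends on neither the size nor the sign of $A$.

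*Small bumps.* Let $\lambda_0\in\mathcal H$ and let $\eta\in C_c^\infty(0,1)$ be real and nonzero. By the identity theorem, $\lambda_0+\eta$ satisfies the hypothesis of Theorem 2(c). Such coefficients are dense in $C^1$, so Theorem 3(c) applies on a dense set. Taking $\lambda_0=0$ and $\eta\le0$ gives a heat equation with extra damping that every large overestimate destabilizes.

*A plant that needs a nonconstant estimate.* For $\eta$ as above, $\alpha_\eta(c)$ is continuous and tends to $+\infty$, so it is bounded below on $[0,\infty)$. For a constant $\sigma$, we have $\alpha_{\sigma+\eta}=\sigma+\alpha_\eta$. If $\sigma$ is large, no $c\ge0$ stabilizes $\lambda=\sigma+\eta$, and Theorem 3(c) holds with $c_1=0$.

*Generic coefficients.* For each $n$, the sets

$$\{\lambda:\alpha_\lambda(c)<0\text{ for some }c>n\},\qquad\{\lambda:\alpha_\lambda(c)>0\text{ for some }c>n\}$$

are open in $C^1$. They are dense, since they contain the polynomials and the polynomials plus bumps, respectively. For a residual set of coefficients, stability and instability therefore alternate infinitely often as $c\to\infty$. In particular, $\limsup$ cannot be replaced by $\liminf$ in Theorem 2(b).

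## 7. Conclusion

Whether a reaction coefficient can safely be overestimated by a constant depends on its continuation to a lobe of Bernoulli's lemniscate. A bounded holomorphic continuation makes all large constants stabilizing, and it allows the functional update law to be replaced by its spatial mean. Without a continuation, arbitrarily large constants destabilize the plant. The scalar law nevertheless regulates a residual set of coefficients, while failing on a dense set. Thus the benchmark plants of [1] can be regulated by a closed-form controller, but that controller cannot replace the functional design on the whole $C^1$ class.

## Appendix A. Two-constants inequality

**Lemma 8** (Two-constants theorem, [15, Section 4.3]). *Let $G\subset\mathbb C$ be a bounded domain with piecewise smooth boundary, and let $I\subset G$ be a nondegenerate compact segment. There is a continuous function $\omega:G\to(0,1]$, equal to $1$ on $I$, with the following property. If $h$ is holomorphic in $G$, with $|h|\le\varepsilon$ on $I$ and $|h|\le R$ on $G$, then*

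$$|h(z)|\le\varepsilon^{\omega(z)}R^{1-\omega(z)},\qquad z\in G.$$

The function $\omega$ is the harmonic measure of $I$ in $G\setminus I$. It is bounded away from zero on compact subsets of $G$.

## Appendix B. Derivation and well-posedness of the target system

The kernel (3) satisfies $k_{xx}-k_{yy}=ck$, $k(x,0,c)=0$ and $k(x,x,c)=-cx/2$. Two integrations by parts give

$$T_c(f''+cf)=(T_cf)''\qquad\text{for }f\in H^2,\ f(0)=0.\tag{B.1}$$

Differentiating $w=T_{c(t)}u$ and using (B.1) gives (5).

The operator $T_c$ is the identity minus a Volterra operator whose kernel is entire in $c$. Hence $T_c^{-1}$, $B_\lambda(c)$ and $P(c)$ are bounded on $L^2$ and smooth in $c\in\mathbb R$. The closed loop is therefore a semilinear equation on $L^2\times\mathbb R$. Its linear part $\mathcal A=\operatorname{diag}(\partial_{xx},0)$ is self-adjoint, and its nonlinearity is smooth and Lipschitz on bounded sets.

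By [16, Ch. 3], there is a unique local solution. It depends $C^1$ on the initial data and, for $t>0$, is continuous into $H^2\times\mathbb R$ and $C^1$ into $L^2\times\mathbb R$. The bounds $0\le\dot c\le\gamma$ and (20) exclude blow-up in finite time.

The variational equation on $[0,n]$ has the form $\xi'=\mathcal A\xi+R(t)\xi$, with $R(t)$ bounded and continuous. The adjoint of its solution operator is the solution operator of $\xi'=\mathcal A\xi+R(n-t)^*\xi$. We use the following backward uniqueness theorem [17]: if $\mathcal A$ is self-adjoint and nonpositive, a solution of $\|\xi'-\mathcal A\xi\|\le C\|\xi\|$ that vanishes at the final time vanishes identically. It shows that the adjoint is injective. Hence $D\Psi^n(z)$ has dense range.

Finally, $A_c$ is similar to $\partial_{xx}+B_\lambda(c)$ with Dirichlet conditions. It therefore generates a compact analytic semigroup, whose growth rate is $\alpha(c)$. Its spectrum is nonempty: the gaps between the Dirichlet eigenvalues tend to infinity, so the Riesz projections of distant eigenvalues survive a bounded perturbation. The number $e^{\alpha(c)}$ is the spectral radius of the compact operator $e^{\partial_{xx}+B_\lambda(c)}$, which is norm-continuous in $(c,\lambda)\in\mathbb R\times C[0,1]$. Since the spectral radius is continuous on compact operators, $\alpha$ is finite and continuous.
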